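\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\renewcommand{\abstractname}{Summary}

\title{Polynomial Leakage of Full-Rate Linear Universal Secure Network Codes
against Stronger Eavesdroppers in Large Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shioji et al.\ showed that universal secure network coding based on MRD codes leaks information to an eavesdropper who chooses $\mu$ links anew in each of $m$ time slots. This paper asks how much the best linear outer code must leak. Let the network carry $n>\mu\ge1$ symbols of $\F_q$ per slot, and let $p$ be the characteristic. We prove that every linear outer code of the full rate $n-\mu$ leaks at least $c\min\{m,p\}^{\gamma}$ symbols for the worst choice of tapped coding vectors, where $c$ and $\gamma$ are small positive absolute constants. We also show that Reed--Solomon coset coding leaks at most $\sqrt{\mu(n-\mu)m}$ symbols when $q>2mn$. Hence, for fixed $n$ and $\mu$ and primes $q>2mn$, the least leakage of a full-rate linear code is $m^{\Theta(1)}$. The lower bound follows from a large-characteristic counterpart of the polynomial vertex-minor Ramsey conjecture.
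\end{abstract}

\section{Introduction}

In network coding~\cite{ACLY,LYC}, intermediate nodes forward linear combinations of the symbols they receive. An adversary who taps $\mu$ links therefore sees $\mu$ linear functions of the $n$ symbols leaving the source. Cai and Yeung~\cite{CY} showed that $n-\mu$ symbols per time slot can be kept secret when the outer code at the source is designed for the given network code.

Silva and Kschischang~\cite{SK} attained the same rate with a single outer code that works for all network codes. Their scheme applies coset coding~\cite{OW} to a maximum rank distance (MRD) code, and spreads a secret over $m$ time slots. Shioji, Matsumoto and Uyematsu~\cite{SMU} pointed out that the tapped coding vectors may change between slots, for instance through packet fragmentation. They proved that the scheme then loses perfect secrecy.

That result shows that at least one symbol leaks. It does not say whether the defect is serious: a well-chosen linear code might lose only a few symbols out of $m(n-\mu)$, however large $m$ is. Later work does not decide this either. The leakage formulas of~\cite{KMU} concern fixed taps. In the multishot scheme of~\cite{MK} the taps are fixed while a whole packet is sent. The estimate for random hashing in~\cite{Mat} is an average over hash functions for a tapping pattern chosen in advance, and the extractor-based codes of~\cite{CDS} for linear taps are nonlinear.

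We prove that the loss is polynomial in $m$ when the characteristic $p$ is large. Every linear outer code of rate $n-\mu$, where $1\le\mu<n$, leaks at least $c\min\{m,p\}^{\gamma}$ symbols in the worst case. We obtain $\gamma=1/1550$ and do not try to optimize it. In the other direction, an explicit code leaks at most $\sqrt{\mu(n-\mu)m}$ symbols when $q>2mn$.

The lower bound comes from a statement about an arbitrary $m\times m$ matrix over a finite field of characteristic $p$. Some principal submatrix can be given nullity at least $c\min\{m,p\}^{\gamma}$ by changing only its diagonal. For the adjacency matrix of a graph over $\F_2$, the largest such nullity is the largest size of an independent set obtainable as a vertex-minor~\cite{BT}. Ascoli et al.~\cite{Asc} proved a logarithmic lower bound for it and conjectured a polynomial one. Our theorem is the counterpart of their conjecture in large characteristic, and it does not need the matrix to be symmetric. It does not settle the binary case. We know of no earlier superlogarithmic bound for all matrices over finite fields.

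Over an algebraically closed field, such bounds can be obtained by counting dimensions. Brakensiek et al.~\cite{BCDZ} do this for subspace designs, and leave the finite-field case of their bound open. Over $\F_q$ the solutions found in this way need not be rational, and MRD codes themselves exploit this fact. We therefore argue differently. A counting argument shows that a matrix violating our bound has few independent parameters in its Schur complements. An algebraic argument then shows that having so few parameters forces a large nullity after all.

Section~2 collects notation and tools. Section~3 defines the leakage and analyzes the explicit code. Section~4 proves the lower bound, and Section~5 concludes.

\section{Preliminaries}

\subsection{Notation and Algebraic Tools}

We write $M_{AB}$ for the submatrix of $M$ with rows in $A$ and columns in $B$, $\row M$ for the row space, $\one$ for an identity matrix, and $[z]$ for the diagonal matrix with diagonal $z$. We abbreviate $A\cup\{t\}$ to $A+t$.

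Two standard facts are used. A nonzero polynomial of degree at most $e$ over $\F_q$ vanishes at a uniformly random point with probability at most $e/q$~\cite{Sch}. By B\'ezout's theorem~\cite{Ful}, $r$ polynomials of degree at most $e$ in $r$ variables have at most $e^r$ common zeros at which their Jacobian matrix is nonsingular.

Vectors in $\K^X$, for a field $\K$ and a finite set $X$, are regarded as functions on $X$ and multiplied pointwise. For subspaces $U$ and $W$, let $UW$ be the span of the products $uw$ with $u\in U$ and $w\in W$. We need the linear form of a lemma of Petridis~\cite{Pet}; see also~\cite{Lec}.

\begin{lemma}\label{lem:pet}
If $W\ne0$ and $\dim UW\le K\dim W$, then there is a nonzero subspace $W'\subseteq W$ such that $\dim CUW'\le K\dim CW'$ for every subspace $C$.
\end{lemma}
\begin{proof}
Choose $W'$ to minimize $K'=\dim UW'/\dim W'$, so that $K'\le K$. We use induction on $\dim C$. Write $C=C_0+\K f$ and $W''=\{w\in W'\mid fw\in C_0W'\}$. Since $fUW''\subseteq C_0UW'$,
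\begin{align*}
\dim CUW'-\dim C_0UW'&\le\dim UW'-\dim UW''\\
&\le K'(\dim W'-\dim W'')=K'(\dim CW'-\dim C_0W').\qedhere
\end{align*}
\end{proof}

\subsection{Linear Outer Codes}

Let $1\le\mu<n$. The source sends $n$ symbols of $\F_q$ in each of $m$ time slots. We list them slot by slot as $\bar X\in\F_q^{mn}$, and assume that every sink recovers $\bar X$.

A \emph{linear outer code} is a matrix $H\in\F_q^{\ell\times mn}$ of rank $\ell$. The secret $S$ is uniform on $\F_q^\ell$, and the source chooses $\bar X$, possibly at random, subject to $H\bar X=S$. In \emph{coset coding} the choice is uniform. We write
\[
\ell=m(n-\mu)-g,\qquad g\ge0,
\]
and say that the code has \emph{full rate} if $g=0$. The scheme of~\cite{SK} at rate $n-\mu$ is a full-rate linear outer code, whichever MRD code and basis of $\F_{q^m}$ it uses.

\section{Leakage to Stronger Eavesdroppers}

\subsection{Model Definition}

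We use the model of~\cite{SMU}. The coding vectors of the links tapped in slot $t$ form a matrix $B_t\in\F_q^{\mu\times n}$. The eavesdropper observes $\tilde B\bar X$, where $\tilde B$ is block diagonal with blocks $B_1,\dots,B_m$. A universal code has to work for all network codes, so the $B_t$ are arbitrary.

\begin{definition}[leakage]
The leakage of $H$ is $\Lambda(H)=\max_{\tilde B}\dim(\row H\cap\row\tilde B)$.
\end{definition}

A basis of this intersection gives linearly independent functions of $S$ that the eavesdropper can compute. Thus, with logarithms to the base $q$,
\begin{equation}\label{eq:mi}
\max_{\tilde B}I(S;\tilde B\bar X)\ge\Lambda(H)
\end{equation}
for every encoder. Equality holds for coset coding, because $\bar X$ is then uniform and the entropy of each linear image of $\bar X$ is the rank of the map.

\subsection{Code Example}

The following code is Reed--Solomon coset coding across all $mn$ symbols. Its analysis adapts the folded Wronskian argument of Guruswami and Kopparty~\cite{GK}, with the root count of~\cite{BCDZ}.

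\begin{theorem}\label{thm:rs}
Let $q>2mn$, let $\alpha$ be a primitive element of $\F_q$, and let $H=(\alpha^{ab})_{0\le a<\ell,\,0\le b<mn}$. Then
\[
\Lambda(H)\,(\Lambda(H)+g)\le\mu(n-\mu)m .
\]
\end{theorem}
\begin{proof}
The row space of $H$ consists of the vectors $(f(\alpha^b))_{0\le b<mn}$ with $\deg f<\ell$. Put $d=\Lambda(H)$, and let $f_1,\dots,f_d$, of distinct degrees, give a basis of a largest intersection. Consider
\[
\Phi(x)=\det\bigl(f_j(\alpha^ix)\bigr)_{0\le i<d,\ 1\le j\le d}.
\]
Its leading coefficient is a nonzero multiple of a nonzero Vandermonde determinant. Every exponent in $\Phi$ is a sum of $d$ distinct integers from $\{0,\dots,\ell-1\}$. Hence $\Phi$ has at most $d(\ell-d)$ nonzero roots, counted with multiplicity.

The points $\alpha^a$ with $-d<a<mn$ are distinct. At $x=\alpha^a$, the rows of the matrix correspond to the positions in the window $\{a,\dots,a+d-1\}$. The rows from any one slot have rank at most $\mu$. Call a set of $\mu+1$ consecutive positions within a slot a run. Then the nullity of the matrix, and hence the multiplicity of the root, is at least the number of runs in the window. There are $m(n-\mu)$ runs, and if $d>\mu$ each lies in $d-\mu$ windows. Therefore
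\[
m(n-\mu)(d-\mu)\le d(\ell-d),
\]
which also holds for $d\le\mu$. This rearranges to the claim.
\end{proof}

\section{Security Analysis}

We now turn to arbitrary linear outer codes. After reducing to a problem on square matrices, we assume that a counterexample exists and derive its structure in three stages. The contradiction is reached in Section~\ref{sec:final}.

\subsection{Reduction to Diagonal Nullity}

\begin{definition}[diagonal nullity]
Let $M$ be a square matrix over a field $F$, indexed by a set $V$. Then $\nu(M)$ is the largest nullity of $M_{TT}+D$, over all $T\subseteq V$ and all diagonal matrices $D$ over $F$.
\end{definition}

Call a subspace $\mathcal X\subseteq F^V$ \emph{thin} if, for every $t$, the pairs $(x_t,(Mx)_t)$ with $x\in\mathcal X$ lie on one line through the origin. Such a line is either $x_t=0$ or $(Mx)_t=-D_{tt}x_t$ for some $D_{tt}$. Thus $\nu(M)$ is the largest dimension of a thin subspace.

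\begin{lemma}\label{lem:red}
For every linear outer code $H$ there is $M\in\F_q^{m\times m}$ with $\nu(M)\le2\Lambda(H)+g$.
\end{lemma}
\begin{proof}
Let $C$ consist of the vectors of $\row H$ that are supported on the first $\mu+1$ positions of each slot. Then $\dim C\ge m-g$. For $v\in C$, let $x(v)$ and $y(v)$ in $\F_q^m$ list the entries in positions $\mu+1$ and $\mu$ of the slots, respectively. Tapping the first $\mu$ positions shows that $\dim\ker x\le\Lambda(H)$. Take a complement $C'$ of $\ker x$ in $C$, and choose $M$ with $y=Mx$ on $C'$.

A thin subspace of dimension $\nu(M)$ meets $x(C')$ in dimension at least $\nu(M)-g-\Lambda(H)$. In each slot, the corresponding vectors of $C'$ span a space of dimension at most $(\mu-1)+1$. They therefore lie in $\row\tilde B$ for some $\tilde B$.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:matrix} we deal only with matrices, and the letters $S$, $X$ and $B$ denote index sets. When $\one-M[z]$ is invertible, define
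\[
M^z=(\one-M[z])^{-1}M .
\]
Direct calculation gives
\begin{equation}\label{eq:res}
M^z=M+M[z]M^z=M+M^z[z]M,\qquad (M^z)^w=M^{z+w},
\end{equation}
where, given $M^z$, either side of the last identity is defined if the other is. If $z$ is supported on $S$, then $(M^z)_{SS}=(M_{SS})^z$, and the rows indexed by $S$ span the same space in $M^z$ as in $M$.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(a)] $\nu(M_{SS})\le\nu(M)$ and $\nu(M^z)=\nu(M)$. The nullity of $\one-M[z]$ is at most $\nu(M)$ for every $z$.
\item[(b)] Adjoining indeterminates to $F$ does not change $\nu(M)$.
\item[(c)] Suppose that $M_0$ is block triangular with $d$ diagonal blocks, each of order at least $d+\rank(M-M_0)$. Then $\nu(M)\ge d$. In particular, $\nu\ge d$ for a triangular matrix of order at least $d^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first claim is clear. The map
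\begin{equation}\label{eq:shear}
(x,y)\mapsto(x-[z]y,\ y)
\end{equation}
takes the graph of $M$ to that of $M^z$ and acts invertibly on each pair $(x_t,y_t)$. This gives the second claim. Finally, $\one-M[z]$ has the same nullity as $\one-[z]M$, whose kernel is thin.

(b) A thin subspace over $F(\lambda)$ has a basis of polynomial vectors whose values at $\lambda=0$ are independent. The equations $x_t(Mx')_t=x'_t(Mx)_t$, which express thinness, still hold for these values. The reverse inequality is clear.

(c) We may assume that $M_0$ is block upper triangular. Let $r=\rank(M-M_0)$, and let $E$ be a matrix with $r$ rows and the same kernel as $M-M_0$. For $k=0,\dots,d$ we find a set $T$ inside the first $k$ blocks and a diagonal $D$ such that
\[
Q=\begin{pmatrix}(M_0)_{TT}+D\\ E_{\cdot T}\end{pmatrix}
\]
has nullity at least $k$. This suffices, since $\ker Q\subseteq\ker(M_{TT}+D)$.

In passing from $k<d$ to $k+1$, we may assume that the nullity is exactly $k$. The column space of $Q$ then has codimension $k+r$, which is less than the size of the next block. So there is $x\ne0$, with support $B$ in that block, such that $\binom{(M_0)_{TB}}{E_{\cdot B}}x_B$ lies in this column space. Choose a diagonal $D'$ with $((M_0)_{BB}+D')x_B=0$, and adjoin $B$ to $T$ and $D'$ to $D$. The old kernel vectors survive because $(M_0)_{BT}=0$, and $x$ extends to a new one.
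\end{proof}

\subsection{The Generic Matrix}\label{sec:generic}

Let $d$ be larger than a suitable absolute constant, and put
\[
K=d^5,\qquad R=K^{30},\qquad m=K^{31}.
\]
Until the end of the proof of Theorem~\ref{thm:matrix}, we assume that
\begin{equation}\label{eq:ass}
M\in\F_q^{m\times m},\qquad q\ge p\ge m^{10},\qquad \nu(M)<d .
\end{equation}
Let $\K=\F_q(z_t\mid t\in V)$, with indeterminates $z_t$, and let $G=M^z$ over $\K$. We call $G$ the generic matrix. Put $\Delta=\det(\one-M[z])$ and $\partial_t=\partial/\partial z_t$. By Cramer's rule, $\Delta$ and the entries of $\Delta G$ are polynomials of degree at most one in each variable. Differentiating the inverse gives
\begin{equation}\label{eq:der}
\partial_tG_{ij}=G_{it}G_{tj}.
\end{equation}
The next lemma is a rank analogue of the construction of well-linked sets in digraphs~\cite{Reed}.

\begin{lemma}\label{lem:link}
After replacing $M$ by a principal submatrix, there is $X\subseteq V$ with $|X|=R$ such that $G_{AB}$ is nonsingular for all disjoint $A,B\subseteq X$ of equal size.
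\end{lemma}
\begin{proof}
Call a set small if it has at most $2dR$ elements. Start with the single block $V$. Whenever a block $B$ has a subset $T$ such that neither $T$ nor $B\setminus T$ is small and $\rank M_{T,B\setminus T}<R$, replace $B$ by $B\setminus T$ followed by $T$. If we reached $d$ blocks, the part of $M$ below the diagonal blocks would have rank less than $dR$, contrary to Lemma~\ref{lem:basic}(c). So the process stops earlier. Replace $V$ by the largest block, which has more than $6dR$ elements, and put $\rho(T)=\rank M_{T,V\setminus T}$. Then
\begin{equation}\label{eq:unb}
\rho(T)<R\quad\Longrightarrow\quad T\text{ or }V\setminus T\text{ is small.}
\end{equation}
The space of all $x$ such that $x$ and $Mx$ vanish on $T$ has dimension $|V\setminus T|-\rho(T)$. It follows that $\rho$ is submodular and, by Eq.~\eqref{eq:shear}, that $G$ has the same function $\rho$.

We build $X$ one element at a time, maintaining
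\begin{equation}\label{eq:free}
\rho(T)\ge|T\cap X|\quad\text{and}\quad\rho(V\setminus T)\ge|T\cap X|\qquad\text{for all small }T.
\end{equation}
Suppose that $|X|<R$ and that the small sets $T_1,T_2$ give equality in the first inequality. Submodularity yields $\rho(T_1\cup T_2)\le|(T_1\cup T_2)\cap X|<R$. The complement of $T_1\cup T_2$ is not small, so $T_1\cup T_2$ is small and also gives equality. Thus the union of all such sets is small. The same holds for the second inequality. Any element outside these two unions and outside $X$ can be added, and such an element exists.

Now suppose that $|X|=R$ and that $G_{AB}$ is singular. Let $B'\supseteq B$ be the set of $t\notin A$ for which $G_{At}$ lies in the column space of $G_{AB}$. For $t\notin A\cup B'$, take a row vector $\xi$ with $\xi G_{AB'}=0$ and $\xi G_{At}\ne0$. By Eq.~\eqref{eq:der},
\[
(\partial_t\xi)G_{AB'}+(\xi G_{At})G_{tB'}=0,
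\]
so $G_{tB'}\in\row G_{AB'}$. Hence $\rho(V\setminus B')=\rank G_{AB}<|A|$. This contradicts Eqs.~\eqref{eq:unb} and~\eqref{eq:free}.
\end{proof}

We fix this $X$; note that now $|V|\le m$. For $i\in X$, define $r_i,c_i\in\K^X$ by $r_i(t)=G_{it}$ and $c_i(t)=G_{ti}$. Let $U_A$ and $W_A$ be the spans of the $r_i$ and of the $c_i$ with $i\in A$. Lemma~\ref{lem:link} implies the following.
\begin{quote}
(Z) A nontrivial combination of the $r_i$, or of the $c_i$, with $i\in A$ has fewer than $|A|$ zeros outside $A$, and hence fewer than $2|A|$ zeros in all.
\end{quote}
For $f\in\K$, put $\nabla f=(\partial_tf)_{t\in X}$. Then $\nabla G_{ij}=r_ic_j$, so
\[
h(S)=\dim U_SW_S
\]
is the rank of the Jacobian matrix of the entries of $G_{SS}$ in the variables indexed by $X$.

\subsection{Linear Growth of the Jacobian Rank}

We show that $h(S)$ grows only linearly in $|S|$. In this subsection $z$ also denotes a uniformly random point of $\F_q^V$, and every event about $M^z$ includes the condition $\Delta(z)\ne0$. Part (a) of the next lemma exposes the variables one at a time, as in~\cite{GZ}.

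\begin{lemma}\label{lem:rand}
The following hold.
\begin{enumerate}
\item[(a)] If $A,B\subseteq X$ are disjoint and of equal size, then $(M^z)_{AB}$ has nullity at least $r$ with probability at most $(m/q)^r$.
\item[(b)] Let $f_1,\dots,f_r$ be $\F_q$-linear combinations of entries of $G$. The probability that they take prescribed values at $z$ and have independent gradients there is at most $(m^2/q)^r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix
\[
\begin{pmatrix}\one-M[z]&M_{VB}\\ \one_{AV}&0\end{pmatrix}
\]
has the same nullity as $(M^z)_{AB}$, and it is nonsingular over $\K$. Substitute the variables one at a time. Each occurs in only one column, so a substitution lowers the rank by at most one. It does so for at most one value, since a largest nonzero minor has degree at most one in that variable. So $r$ or more drops have probability at most $\binom mr q^{-r}$.

(b) There are at most $m^r$ choices of $r$ variables that can give a nonzero Jacobian minor. Fix such a choice and the values of the other variables. After multiplication by $\Delta$, the equations have degree at most $m$, and so they have at most $m^r$ nonsingular solutions.
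\end{proof}

The Fourier step in the next proof is in the spirit of the second-moment proof of Bertini's theorem in~\cite{PS}.

\begin{lemma}\label{lem:growth}
We have $h(S)\le K|S|$ for every $S\subseteq X$ with $|S|\le2K^{11}$.
\end{lemma}
\begin{proof}
Put $\tau=d^2$, $r=6\tau^2$ and $N=2r$. Enlarge $S$ by a factor less than two so that $s=|S|$ is a power of two. It suffices to prove $h(S)\le Ks/2$. Halve $S$ repeatedly, and call the resulting sets dyadic.

A matrix $L\in\F_q^{S\times S}$ is \emph{degenerate} if $\xi L$ has at least $N$ zeros for some $\xi\ne0$ with at most $\tau$ nonzero entries. It is \emph{typical} if $\nu(L)<d$ and, for every dyadic $T$, the matrix $L^w$ is defined and degenerate for at most $q^{|T|-\tau^2-1}$ vectors $w$ supported on $T$. We count typical matrices in two ways.

\medskip\noindent\emph{Step 1: There are at least $q^{0.8h(S)}/2$ typical matrices.}
Fix $N$ disjoint subsets $B_1,\dots,B_N$ of $X\setminus S$, each of size $s$. Let $\mathcal G$ be the event that all $(M^z)_{SB_a}$ are nonsingular. It fails with probability at most $(N+1)m/q$.

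Suppose that $\mathcal G$ holds and that $(M^z)_{SS}$ is degenerate, with witness $\xi$. Then $u=\xi(M^z)_{SX}$ vanishes on a set $B\subseteq S$ of size $N$. By $\mathcal G$, it is nonzero on a set $A\subseteq X\setminus S$ of size $N$. Either $(M^z)_{AB}$ has nullity at least $r$, or it has $r$ independent columns. In the second case the functions $\xi G_{Sj}$, for these columns $j$, vanish at $z$. Their gradients are independent there, because $\partial_t(\xi G_{Sj})$ takes the value $u_t(M^z)_{tj}$. Lemma~\ref{lem:rand} and $q\ge m^{10}$ give
\[
\Pr[\mathcal G\text{ holds and }(M^z)_{SS}\text{ is degenerate}]
\le m^{2N}\Bigl(\frac mq\Bigr)^r+(mq)^\tau m^r\Bigl(\frac{m^2}q\Bigr)^r\le q^{-2\tau^2}.
\]

Let $w$ be supported on $S$. If $\mathcal G$ holds at $z$ and $\Delta(z+w)\ne0$, then $\mathcal G$ holds at $z+w$, because the span of the rows in $S$ is unchanged. Also, $z+w$ is uniform. By Eq.~\eqref{eq:res} and Markov's inequality, the probability that $\mathcal G$ holds and $(M^z)_{SS}$ is not typical is at most $2sq^{1-\tau^2}$.

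Fix a nonzero minor of order $h(S)$ in the Jacobian matrix of $G_{SS}$. After its denominator $\Delta^{2h(S)}$ is cleared, it has degree at most $2m^2$. So with probability at least $1/2$, this minor is nonzero at $z$ and $(M^z)_{SS}$ is typical. By Lemma~\ref{lem:rand}(b), each value of $(M^z)_{SS}$ contributes at most $(m^2/q)^{h(S)}\le q^{-0.8h(S)}$ to this probability.

\medskip\noindent\emph{Step 2: There are at most $q^{s+3Ns\log_2s}$ typical matrices.}
Let $T$ and $T'$ be the two halves of a dyadic set, each of size $b$. We claim that, once $L_{TT}$ and $L_{T'T'}$ are given, a typical $L$ has at most $q^{3Nb}$ possibilities for $L_{TT'}$. The bound follows by specifying the diagonal of $L$ and then these blocks in order of increasing size.

For a sequence $A=(t_1,\dots,t_k)$ of distinct elements of $T'$, let $Y_A$ be the set of $w\in\F_q^T$ such that $L^w$ is defined and $(L^w)_{t_it_j}=0$ for all $i<j$. Choose a longest $A$ with $|Y_A|\ge q^{b-k^2}$. Every sequence of length one qualifies, and $k<\tau$ by Lemma~\ref{lem:basic}.

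Let $Y$ consist of those $w\in Y_A$ for which $\xi(L^w)_{AT}$ has fewer than $N$ zeros for every $\xi\ne0$. Since $L$ is typical, $|Y|\ge q^{b-k^2}/2$. Put $\Gamma_w=(L^w)_{AT}[w]$. We specify $A$, $L_{AT}$ and $L_{TA}$, in at most $q^{\tau+2\tau b}$ ways. This determines $Y$ and all $\Gamma_w$.

Let $j\in T'\setminus A$ and $y=L_{Tj}$. By Eq.~\eqref{eq:res}, $(L^w)_{Aj}=L_{Aj}+\Gamma_wy$. By the maximality of $A$, this vector vanishes for fewer than $q^{b-(k+1)^2}\le q^{-k}|Y|/2$ elements of $Y$. Let $\chi$ be a nontrivial additive character of $\F_q$. Fourier inversion gives a vector $\xi\ne0$ with
\begin{equation}\label{eq:large}
\bigl|\mathbb E_{w\in Y}\,\chi(\xi\Gamma_wy)\bigr|\ge q^{-k}/2 .
\end{equation}
For fixed $\xi\ne0$, the vector $a=\xi\Gamma_w$ determines $v=\xi(L^w)_{AT}=\xi L_{AT}+aL_{TT}$. We have $a_t=v_tw_t$, and $v$ has fewer than $N$ zeros. So the map $w\mapsto a$ is at most $q^N$-to-one on $Y$. Parseval's identity now gives
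\[
\sum_{y\in\F_q^T}\bigl|\mathbb E_{w\in Y}\,\chi(\xi\Gamma_wy)\bigr|^2\le q^{b+N}/|Y|\le2q^{N+k^2}.
\]
Hence at most $8q^{N+k^2+3k}\le q^{2N}$ vectors $y$ satisfy Eq.~\eqref{eq:large} for some $\xi\ne0$. Every remaining column of $L_{TT'}$ is one of them, which proves the claim.

\medskip
The two steps give $0.8h(S)\le1+s+3Ns\log_2s=O(sd^4\log d)$. Thus $h(S)\le Ks/2$ for large $d$.
\end{proof}

\subsection{Constant Subspaces}

Linear growth means that there are many linear relations among the products $r_ic_j$. Their coefficients depend on $z$. We now show that many of these relations are described by subspaces that do not depend on a large set of the variables.

\begin{lemma}\label{lem:const}
There are disjoint sets $I,J,P\subseteq X$ with $|I|\le5K^9$, $|J|=K^{11}$ and $|P|=K^{15}$, and subspaces $\cM_j\subseteq U_{I\cup P}$ for $j\in J$, with the following properties.
\begin{enumerate}
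\item[(a)] $U_I+\cM_j=U_{I\cup P}$, and $\cM_j$ has codimension $\kappa_j\le8K$ in $U_{I\cup P}$.
\item[(b)] If $D\subseteq P$ and $u\in\cM_j\cap U_{I\cup D}$, then $uc_j\in U_{I\cup D}W_{I\cup D}$.
\item[(c)] $\cM_j$ has a basis with entries in $\K_0=\F_q(z_t\mid t\notin P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\notin I$, put
\[
\cN_j(I)=\{u\in U_I\mid uc_j\in U_IW_I\},\qquad \kappa_j(I)=|I|-\dim\cN_j(I).
\]
All index sets used below are small enough for (Z) to make their rows independent. The space $\cN_j(I)$ increases with $I$. Let $\partial_t$ act entrywise on $\K^X$. By Eq.~\eqref{eq:der}, $\partial_tr_i=r_i(t)r_t$ and $\partial_tc_j=c_j(t)c_t$. Therefore $\cN_j(I)$ is stable under $\partial_t$ for $t\in I$, and
\begin{equation}\label{eq:lead}
\partial_tu\equiv u(t)r_t\pmod{U_I}\qquad(u\in U_I,\ t\in X).
\end{equation}

Let $j$ and $t$ be distinct elements outside $I$. Call the pair $(j,t)$ \emph{null} if every element of $\cN_j(I)$ vanishes at $t$. We always have $\kappa_j(I+t)\le\kappa_j(I)+1$. If the pair is not null, then $\cN_j(I+t)$ contains a vector outside $U_I$ by Eq.~\eqref{eq:lead}, and so $\kappa_j(I+t)\le\kappa_j(I)$. We then call the pair \emph{regular} if equality holds, and \emph{exceptional} otherwise. For a regular pair,
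\begin{equation}\label{eq:reg}
\cN_j(I+t)\cap U_I=\cN_j(I).
\end{equation}
By Lemma~\ref{lem:link}, the evaluations at any $|I|$ points outside $I$ are independent on $U_I$. Hence a nonzero subspace of codimension $e$ in $U_I$ has at most $e$ common zeros outside $I$.

\medskip\noindent\emph{Step 1: Choice of $I$ and $J$.}
Start with any $I$ of size $K^2$. While some $j$ has $\kappa_j(I)>2K$, add it to $I$. Each addition raises $h(I)$ by more than $2K$. By Lemma~\ref{lem:growth}, we stop with $|I|\le2K^2$. From then on $\dim\cN_j(I)\ge K^2-2K\ge2$, so each $j$ is in at most $\kappa_j(I)$ null pairs $(j,t)$.

Put $\varepsilon=K^{-8}$ and $\Psi(I)=\sum_{j\in X\setminus I}\kappa_j(I)\le2KR$. If there are at least $\varepsilon R^2$ exceptional pairs, then
\[
\sum_{t\in X\setminus I}\bigl(\Psi(I)-\Psi(I+t)\bigr)\ge\varepsilon R^2-\Psi(I)\ge\varepsilon R^2/2 .
\]
So we can add an element that lowers $\Psi$ by at least $\varepsilon R/2$. After at most $4K/\varepsilon$ additions, fewer than $\varepsilon R^2$ pairs are exceptional, and $|I|\le5K^9$.

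Fix this $I$, and write $\cN_j=\cN_j(I)$ and $\kappa_j=\kappa_j(I)$. At most $R/4$ elements $j$ have $\kappa_j>8K$, and at most $R/4$ are in more than $4\varepsilon R$ exceptional pairs $(j,t)$. Let $J$ consist of $K^{11}$ of the other elements of $X\setminus I$. Put $U=U_{I\cup J}$, $W=W_{I\cup J}$ and $s=|I\cup J|\le2K^{11}$.

\medskip\noindent\emph{Step 2: Two identities for regular pairs.}
Fix $j\in J$. Choose entries of $G_{II}$ whose gradients form a basis of $U_IW_I$. Add entries $G_{ij}$, with $i$ in a set $I_1\subseteq I$ of size $\kappa_j$, to obtain entries $\phi_\alpha$ whose gradients form a basis of
\[
\Omega=U_IW_I+U_Ic_j\subseteq UW .
\]
Suppose that $f\in\K$ and $\nabla f=\sum_\alpha f_\alpha\nabla\phi_\alpha$. Equality of mixed partial derivatives gives
\[
\sum_\alpha\nabla f_\alpha\otimes\nabla\phi_\alpha=\sum_\alpha\nabla\phi_\alpha\otimes\nabla f_\alpha .
\]
Reducing the first factor modulo $\Omega$ shows that every $\nabla f_\alpha$ lies in $\Omega$; this is Cartan's lemma. Put $\delta_t=\partial_t^2-2G_{tt}\partial_t$. By Eq.~\eqref{eq:der}, $\delta_t$ annihilates every entry of $G$, and so $\delta_tf=\sum_\alpha(\partial_tf_\alpha)(\partial_t\phi_\alpha)$. Thus
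\begin{equation}\label{eq:cartan}
\nabla f\in\Omega\quad\Longrightarrow\quad(\delta_tf)_{t\in X}\in U^2W^2 .
\end{equation}

For $i\in I\setminus I_1$, the expansion of $\nabla G_{ij}$ in the basis of $\Omega$ gives an element of $\cN_j$ lying in $r_i+U_{I_1}$. These elements form a basis $\mathcal B_j$ of $\cN_j$, and $\cN_j\cap U_{I_1}=0$. If $u=\sum_i\xi_ir_i\in\mathcal B_j$, then every $\nabla\xi_i$ lies in $\Omega$, by Cartan's lemma. Define two elements of $U_{I_1}$ by
\[
u'_t=\sum_i(\partial_t\xi_i)r_i,\qquad u''_t=\sum_i(\delta_t\xi_i)r_i .
\]
The product rule gives $\partial_tu=u'_t+u(t)r_t$ and $\delta_tu=u''_t+2u'_t(t)r_t$. Hence, for $u,v\in\mathcal B_j$,
\begin{align}
v(t)\,\partial_tu-u(t)\,\partial_tv&=v(t)\,u'_t-u(t)\,v'_t,\label{eq:id1}\\
v(t)\,\delta_tu-2u'_t(t)\,\partial_tv&=v(t)\,u''_t-2u'_t(t)\,v'_t.\label{eq:id2}
\end{align}
If $(j,t)$ is regular, the left sides lie in $\cN_j(I+t)$ and the right sides in $U_{I_1}$. By Eq.~\eqref{eq:reg}, both expressions then vanish.

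Regard the coefficient of each $r_i$ on a right side as a function of $t\in X$, and call it a \emph{defect}. The defects of Eq.~\eqref{eq:id1} lie in $U^2W$. By Eq.~\eqref{eq:cartan}, those of Eq.~\eqref{eq:id2} lie in $U^3W^2$. Each defect is nonzero at no more than $4\varepsilon R+8K+|I|+1\le5\varepsilon R$ points.

\medskip\noindent\emph{Step 3: Choice of $P$.}
We show that most points are zeros of all defects, for all $j\in J$ at once. A union bound over $J$ would not give this, since $\varepsilon|J|>1$.

We have $\dim UW\le Ks$. Apply Lemma~\ref{lem:pet} to obtain $W'\subseteq W$, and again with the roles exchanged to obtain $U'\subseteq U$. Repeated use of the two inequalities gives
\[
\dim U^aW^bU'W'\le K^{a+b}\dim U'W'\le K^{a+b+1}s .
\]
Let $\theta$ be the product of a nonzero element of $U'$ and a nonzero element of $W'$. By (Z), it has fewer than $4s$ zeros. The space $\mathcal F=\theta U^3W^2$ satisfies $\dim\mathcal F\le K^6s$ and $\dim\mathcal FW\le K^7s$. Multiply the defects of Eq.~\eqref{eq:id1} by $\theta^2$ and those of Eq.~\eqref{eq:id2} by $\theta$. This gives a family $\mathcal E\subseteq\mathcal F$.

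Choose $f_1,\dots,f_k\in\mathcal E$, for as long as possible, so that each is nonzero on at least $2s$ points where all earlier ones vanish. By (Z), the restriction of $f_aW$ to these new points has dimension $s$. Hence $ks\le\dim\mathcal FW$, and $k\le K^7$. The union $Q$ of the supports of $f_1,\dots,f_k$ therefore has at most $5K^7\varepsilon R=5R/K$ points. Every member of $\mathcal E$ is nonzero at fewer than $2s$ points outside $Q$. Taking a basis of the span of $\mathcal E$ from among its members, we see that at most $2K^6s^2\le8K^{28}$ points outside $Q$ lie in the support of any member.

Discard all these points, the zeros of $\theta$, the set $I\cup J$, and every $t$ for which some pair $(j,t)$ with $j\in J$ is null. At least $R/2$ points remain, and all defects vanish on them.

For a remaining point $t$, the space $\{u\in\cN_j\mid u(t)=0\}$ has at most $8K+1$ common zeros outside $I$. Since $(8K+1)|J|K^{15}<R/2$, we can greedily choose a set $P$ of $K^{15}$ remaining points such that the evaluations at any two points of $P$ are independent on every $\cN_j$, $j\in J$.

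\medskip\noindent\emph{Step 4: The subspaces.}
For $t\in P$, let $\cN_{j,t}$ be the span of $\cN_j$ and $\partial_t\cN_j$. It is contained in $\cN_j(I+t)$. Take $v\in\mathcal B_j$ with $v(t)\ne0$. The vanishing of Eq.~\eqref{eq:id1} shows that $\cN_{j,t}=\cN_j+\K\,\partial_tv$. The vanishing of Eq.~\eqref{eq:id2} shows that this space is stable under $\partial_t$. Define
\[
\cM_j=\sum_{t\in P}\cN_{j,t}.
\]
By Eq.~\eqref{eq:lead}, $\cM_j$ has a basis consisting of $\mathcal B_j$ and one vector of $\cN_{j,t}\cap(r_t+U_I)$ for each $t\in P$. This proves (a) and (b).

Let $t,l\in P$ be distinct, and choose $u\in\cN_j$ with $u(t)=0$ and $u(l)\ne0$. Then $\cN_{j,l}=\cN_j+\K\,\partial_lu$ and $\partial_tu\in\cN_{j,t}\cap U_I=\cN_j$. Hence
\[
\partial_t\partial_lu=\partial_l\partial_tu\in\cN_{j,l}.
\]
So $\cM_j$ is stable under $\partial_t$ for every $t\in P$. Consider the reduced echelon basis of $\cM_j$ in $\K^X$. The derivative of a basis vector lies in $\cM_j$ and vanishes at the pivot positions, so it is zero.

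It remains to bound degrees in $z_t$. After multiplication by $\Delta^2$, the condition defining $\cN_j$ is a system of $R$ linear equations whose coefficients have degree at most two. By Cramer's rule, $\cN_j$ is spanned by polynomial vectors of degree at most $2R+1$, and then so is $\cM_j$. The entries of the echelon basis are therefore ratios of polynomials of degree at most $3R^2<p$. Such a ratio has derivative zero only if it does not involve $z_t$. This proves (c).
\end{proof}

\subsection{Proof of Vulnerability}\label{sec:final}

Because the subspaces $\cM_j$ are constant, linear algebra finds a point at which some combination of a few rows lies in all of them. We show that the relations of Lemma~\ref{lem:const}(b) cannot survive at that point.

\begin{theorem}\label{thm:matrix}
There is an absolute constant $d_0$ such that, for every integer $d\ge d_0$, each square matrix $M$ of order at least $d^{155}$ over a finite field of characteristic at least $d^{1550}$ satisfies $\nu(M)\ge d$.
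\end{theorem}
\begin{proof}
Otherwise a principal submatrix satisfies Eq.~\eqref{eq:ass}, and Lemmas~\ref{lem:link}--\ref{lem:const} apply.

\medskip\noindent\emph{Step 1: Choice of the variables to be moved.}
Partition $P$ into sets $P_1,\dots,P_{16K}$ of size $K^{13}$ and a remainder $P_0$, so that $|P_0|\ge K^{15}/2$. Let $\cM_j^\perp$ be the space of linear functionals on $U_{I\cup P}$ that vanish on $\cM_j$. It has dimension $\kappa_j$. Say that $a\ge1$ is \emph{bad} for $j$ if there are $\zeta\in\cM_j^\perp$ and a nonzero $c\in W_{P_a}$ such that $\zeta(r_i)+c(i)\ne0$ for at most $|P_0|/(20K)$ elements $i\in P_0$.

At most $\kappa_j$ indices are bad for $j$. Indeed, among $\kappa_j+1\le9K$ bad indices, some nontrivial combination of the functionals $\zeta$ would vanish. The same combination of the vectors $c$ would be a nontrivial combination of at most $9K^{14}$ columns with at least $|P_0|/2$ zeros, contrary to (Z). We can therefore fix $a$ and a set $J_1\subseteq J$ with $|J_1|\ge|J|/2$ such that $a$ is bad for no $j\in J_1$.

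\medskip\noindent\emph{Step 2: A special point.}
The space $\cM=\bigcap_{j\in J}\cM_j$ has codimension at most $k=8K^{12}$ in $U_{I\cup P}$. Start with a set $A\subseteq P_a$ of size $2k+2$. While some $t\in A$ is a common zero of $\cM\cap U_A$, delete it from $A$. After $k+1$ deletions, $\cM\cap U_A$ would contain a nonzero combination of $k+1$ rows vanishing at the $k+1$ deleted points, contrary to (Z). So the process stops earlier. Since $\K$ is infinite, there is a nonzero
\[
u=\sum_{t\in A}\xi_tr_t\in\cM\qquad\text{with }u(t)\ne0\text{ for all }t\in A .
\]
Put $w_t=\xi_t/u(t)$ for $t\in A$, and extend $\xi$ and $w$ by zero to $V$. Then $\xi(\one-G[w])=0$. By Lemma~\ref{lem:basic}(a) and (b), the nullity of $\one-G[w]$ is less than $d$.

We make this matrix invertible by changing $w$ on a set $D\subseteq P_a\setminus A$, which is initially empty. Suppose that the matrix is singular, with nonzero left and right null vectors $b$ and $x$. From $b=bG[w]$ and $x=G[w]x$, we see that $bG$ and $x$ are nontrivial combinations of the rows and of the columns in $A\cup D$, respectively. By (Z), both are nonzero at some $t\in P_a\setminus(A\cup D)$. Set $w_t=1$ and add $t$ to $D$. This subtracts $G_{Vt}$ from column $t$. As $bG_{Vt}\ne0$ and $x_t\ne0$, the rank goes up by one.

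After fewer than $d$ steps, $G^w$ is defined. Write $r_i^w$, $c_i^w$ and $U^w_B$ for the corresponding objects of $G^w$. We have $\xi G=\xi(\one-G[w])G^w$, and $\xi(\one-G[w])$ is now supported on $D$. Hence
\begin{equation}\label{eq:hub}
u\in U^w_D\cap\cM .
\end{equation}

\medskip\noindent\emph{Step 3: Enlarging $D$.}
By Lemma~\ref{lem:const}(c), there is a linear map $\pi_j$ on $\K^X$ with coefficients in $\K_0$ and kernel $\cM_j$. By Eq.~\eqref{eq:res}, $U^w_{I\cup P}=U_{I\cup P}$. Call $j\in J_1$ \emph{deficient} if $\dim\pi_j(U^w_{I\cup D})<\kappa_j$. In that case some nonzero $\zeta\in\cM_j^\perp$ vanishes on $U^w_{I\cup D}$. Equation~\eqref{eq:res} gives, for $i\in I\cup P$,
\[
\zeta(r_i^w)=\zeta(r_i)+c(i),\qquad\text{where }c=\sum_{t\in P_a}w_t\,\zeta(r_t^w)\,c_t .
\]
If $c=0$, then $\zeta$ vanishes on $U_I+\cM_j=U_{I\cup P}$, which is impossible. Since $a$ is not bad for $j$, it follows that $\zeta(r^w_i)\ne0$ for more than $|P_0|/(20K)$ elements $i\in P_0$. Adding any of them to $D$, without changing $w$, raises $\dim\pi_j(U^w_{I\cup D})$.

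As long as at least $|J|/4$ elements are deficient, some $i\in P_0$ raises this dimension for at least $|J|/(80K)$ of them. Since $\sum_j\kappa_j\le8K|J|$, this can happen at most $640K^2$ times. We end with $|I\cup D|\le6K^9$ and a set $J_2\subseteq J_1$ of at least $|J|/4$ elements that are not deficient.

\medskip\noindent\emph{Step 4: Comparison of ranks.}
Put $S=I\cup D$, and consider the linear map
\[
\Theta_G:\ (\eta_{ij})_{i\in S,\,j\in J_2}\ \longmapsto\ \Bigl(\sum_{j\in J_2}u_jc_j,\ \bigl(\pi_j(u_j)\bigr)_{j\in J_2}\Bigr),
\qquad u_j=\sum_{i\in S}\eta_{ij}r_i .
\]
When the second component is zero, the first lies in $U_SW_S$, by Lemma~\ref{lem:const}(b). Thus
\[
\rank\Theta_G\le\sum_{j\in J_2}\kappa_j+h(S).
\]
Define $\Theta_{G^w}$ in the same way from $r_i^w$ and $c_j^w$, with the same maps $\pi_j$. The entries of $\Theta_G$ are polynomials over $\K_0$ in the entries of $G$. The substitution $z_t\mapsto z_t+w_t$, $t\in P$, fixes $\K_0$, keeps $\Delta$ nonzero, and takes $G$ to $G^w$. A vanishing minor therefore stays zero, and $\rank\Theta_{G^w}\le\rank\Theta_G$.

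By Step 3, the second component of $\Theta_{G^w}$ has rank $\sum_{j\in J_2}\kappa_j$. By Eq.~\eqref{eq:hub}, the image also contains $(uc^w_j,0)$ for every $j\in J_2$. These vectors are independent. Indeed, $c_j^w\in c_j+W_{P_a}$, so by (Z) the product of $u$ with a nontrivial combination of the $c^w_j$ has fewer than $2|A|+2|J\cup P_a|<R$ zeros. It follows that $|J_2|\le h(S)$. Lemma~\ref{lem:growth} now gives
\[
K^{11}/4\le|J_2|\le K|S|\le6K^{10},
\]
which is false for large $d$.
\end{proof}

We return to the notation of Sections~2 and~3.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property, where $\gamma=1/1550$. Let $\F_q$ have characteristic $p$, and let $1\le\mu<n$. Every linear outer code $H$ that carries $m(n-\mu)-g$ secret symbols in $m$ time slots, where $g\ge0$, satisfies
\[
\max_{\tilde B}I(S;\tilde B\bar X)\ \ge\ \Lambda(H)\ \ge\ c\min\{m,p\}^{\gamma}-g/2 .
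\]
\end{theorem}
\begin{proof}
Every nonempty square matrix has $\nu\ge1$. Together with Theorem~\ref{thm:matrix}, this gives $\nu(M)\ge2c\min\{m,p\}^\gamma$ for all $M\in\F_q^{m\times m}$, with a suitable $c$. Now apply Lemma~\ref{lem:red} and Eq.~\eqref{eq:mi}.
\end{proof}

In particular, the bound with $g=0$ holds for the full-rate scheme of~\cite{SK}, for every MRD code and every basis. Theorems~\ref{thm:rs} and~\ref{thm:main} together give the following.

\begin{corollary}
If $1\le\mu<n$ and $q>2mn$ is prime, then the least leakage of a full-rate linear outer code lies between $cm^\gamma$ and $\sqrt{\mu(n-\mu)m}$.
\end{corollary}

\section{Conclusion}

When the characteristic is at least $m$, an eavesdropper who re-selects the tapped links can learn polynomially many symbols from every full-rate linear outer code, in the worst case over network codes. When $q>2mn$, Reed--Solomon coset coding keeps the loss within $\sqrt{\mu(n-\mu)m}$ symbols.

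Two problems remain. The exponent $\gamma$ is far from $1/2$, which we expect to be the true value. Also, our lower bound does not grow with $m$ in fixed characteristic, so it says nothing new for $q=2^k$. The proof uses the characteristic only at the end of Lemma~\ref{lem:const}, while Lemma~\ref{lem:growth} needs only a large field. Removing both restrictions would prove the conjecture of~\cite{Asc}.

\begin{thebibliography}{99}
\bibitem{ACLY} R.~Ahlswede, N.~Cai, S.-Y.R.~Li, and R.W.~Yeung, ``Network information flow,'' IEEE Trans.\ Inf.\ Theory, vol.~46, no.~4, 2000.
\bibitem{LYC} S.-Y.R.~Li, R.W.~Yeung, and N.~Cai, ``Linear network coding,'' IEEE Trans.\ Inf.\ Theory, vol.~49, no.~2, 2003.
\bibitem{CY} N.~Cai and R.W.~Yeung, ``Secure network coding,'' Proc.\ IEEE ISIT, p.~323, 2002.
\bibitem{SK} D.~Silva and F.R.~Kschischang, ``Universal secure network coding via rank-metric codes,'' IEEE Trans.\ Inf.\ Theory, vol.~57, no.~2, 2011.
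\bibitem{OW} L.H.~Ozarow and A.D.~Wyner, ``Wire-tap channel II,'' AT\&T Bell Lab.\ Tech.\ J., vol.~63, no.~10, 1984.
\bibitem{SMU} E.~Shioji, R.~Matsumoto, and T.~Uyematsu, ``Vulnerability of MRD-code-based universal secure network coding against stronger eavesdroppers,'' IEICE Trans.\ Fundamentals, vol.~E93-A, no.~11, 2010. arXiv:1003.1787.
\bibitem{KMU} J.~Kurihara, R.~Matsumoto, and T.~Uyematsu, ``Relative generalized rank weight of linear codes and its applications to network coding,'' IEEE Trans.\ Inf.\ Theory, vol.~61, no.~7, 2015.
\bibitem{MK} U.~Mart\'inez-Pe\~nas and F.R.~Kschischang, ``Reliable and secure multishot network coding using linearized Reed--Solomon codes,'' IEEE Trans.\ Inf.\ Theory, vol.~65, no.~8, 2019.
\bibitem{Mat} R.~Matsumoto, ``A construction of universal secure network coding,'' arXiv:1006.4703, 2010.
\bibitem{CDS} M.~Cheraghchi, F.~Didier, and A.~Shokrollahi, ``Invertible extractors and wiretap protocols,'' IEEE Trans.\ Inf.\ Theory, vol.~58, no.~2, 2012.
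\bibitem{BT} R.~Brijder and L.~Traldi, ``Isotropic matroids I: Multimatroids and neighborhoods,'' Electron.\ J.\ Combin., vol.~23, no.~4, 2016.
\bibitem{Asc} R.~Ascoli, B.~Frederickson, S.~Frederickson, C.~McFarland, and L.~Post, ``Almost all graphs are vertex-minor universal,'' arXiv:2602.09049, 2026.
\bibitem{BCDZ} J.~Brakensiek, Y.~Chen, M.~Dhar, and Z.~Zhang, ``From random to explicit via subspace designs with applications to local properties and matroids,'' arXiv:2510.13777, 2025.
\bibitem{Sch} J.T.~Schwartz, ``Fast probabilistic algorithms for verification of polynomial identities,'' J.\ ACM, vol.~27, no.~4, 1980.
\bibitem{Ful} W.~Fulton, Intersection Theory, 2nd ed., Section~12.3, Springer, 1998.
\bibitem{Pet} G.~Petridis, ``New proofs of Pl\"unnecke-type estimates for product sets in groups,'' Combinatorica, vol.~32, no.~6, 2012.
\bibitem{Lec} C.~Lecouvey, ``Pl\"unnecke and Kneser type theorems for dimension estimates,'' Combinatorica, vol.~34, no.~3, 2014.
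\bibitem{GK} V.~Guruswami and S.~Kopparty, ``Explicit subspace designs,'' Combinatorica, vol.~36, no.~2, 2016.
\bibitem{Reed} B.~Reed, ``Introducing directed tree width,'' Electron.\ Notes Discrete Math., vol.~3, 1999.
\bibitem{GZ} Z.~Guo and Z.~Zhang, ``Randomly punctured Reed--Solomon codes achieve the list decoding capacity over polynomial-size alphabets,'' Proc.\ IEEE FOCS, 2023.
\bibitem{PS} B.~Poonen and K.~Slavov, ``The exceptional locus in the Bertini irreducibility theorem for a morphism,'' Int.\ Math.\ Res.\ Not., vol.~2022, no.~6, 2022.
\end{thebibliography}

\end{document}
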